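\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\eps}{\varepsilon}
\newcommand{\wg}{\widetilde\nabla}
\newcommand{\cE}{\mathcal E}
\newcommand{\cD}{\mathcal D}
\newcommand{\cB}{\mathcal B}
\newcommand{\cV}{\mathcal V}
\newcommand{\cN}{\mathcal N}
\newcommand{\Prox}{\operatorname{Prox}}

\begin{document}

\title{Relative bias in the gradient changes the statistical rate of smooth convex optimization: dimension-free lower and upper bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}
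\maketitle

\begin{abstract}
We study the minimization of an $L$-smooth, $\mu$-strongly convex function from stochastic gradients of variance at most $\sigma^2$ whose bias is a fixed vector field of norm at most $\alpha\|\nabla f(x)\|$. Without bias, a small accuracy $\eps$ costs of order $\sigma^2/(\mu\eps)$ oracle calls. The known analysis of biased SGD loses a factor $\kappa=L/\mu$. We prove that, for $\alpha$ below an absolute constant, the optimal factor in the worst case over all dimensions is $\kappa^{\Theta(1/\ln(1/\alpha))}$. The lower bound holds for every $\alpha\in(0,1)$ and every randomized method that uses only this oracle. Consequently, on smooth convex functions any fixed $\alpha>0$ rules out the dimension-free rate $N^{-1/2}$, and for small $\alpha$ the optimal rate is $N^{-1/2+\Theta(1/\ln(1/\alpha))}$. The upper bounds come from a recursive accelerated proximal method that corrects its bias by checking one of its steps at random.
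\end{abstract}

\section{Introduction}

We consider the problem $\min_{x\in\R^n}f(x)$, where $f$ is $L$-smooth and $\mu$-strongly convex in the Euclidean norm:
\begin{equation}\label{class}
(\forall x,y)\quad \frac\mu2\|y-x\|^2\le f(y)-f(x)-\langle\nabla f(x),y-x\rangle\le\frac L2\|y-x\|^2 .
\end{equation}
The convex case is $\mu=0$. For $\mu>0$ we put $\kappa=L/\mu$. The minimum $f^*$ is attained at a point $x^*$, and the starting point satisfies $\|x^0-x^*\|\le R$.

Vasin and Gasnikov~\cite{VG} analyzed gradient methods under composite noise,
\begin{equation}\label{composite}
\|\wg f(x)-\nabla f(x)\|\le\alpha\|\nabla f(x)\|+\delta .
\end{equation}
Their theory treats the whole error as adversarial, so their guarantees stop at a level of order at least $\delta^2/\mu$. Their experiments draw the error at random. Averaging removes a random error but not a systematic one, so we separate the two:
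\begin{equation}\label{oracle}
\begin{gathered}
\wg f(x)=\nabla f(x)+b(x)+\zeta(x,\xi),\\
\|b(x)\|\le\alpha\|\nabla f(x)\|+\delta,\qquad \E\zeta(x,\xi)=0,\qquad \E\|\zeta(x,\xi)\|^2\le\sigma^2 .
\end{gathered}
\end{equation}
Here $b$ and $\zeta$ are unknown measurable maps, $\sigma>0$, and each call uses an independent copy of $\xi$. Condition~\eqref{composite} is the case $\zeta\equiv0$.

A method may be randomized and may query arbitrary points. It knows $L,\mu,R,\alpha,\sigma$ and learns about $f$ only through~\eqref{oracle}. Let $\cN(\eps)$ be the least $N$ such that, in every dimension, some method with at most $N$ calls returns a point $\widehat x$ with
\[
\E f(\widehat x)-f^*\le\eps
\]
for every function~\eqref{class} and every oracle~\eqref{oracle} with $\delta=0$.

For $\alpha=0$ and small $\eps$, the complexity $\cN(\eps)$ has order $\sigma^2/(\mu\eps)$ if $\mu>0$, and order $\sigma^2R^2/\eps^2$ if $\mu=0$~\cite{NY,GL}. These statistical terms do not depend on $L$. A relative bias vanishes at the solution, so one might expect it to slow only the initial phase of a good method. We show that it changes the statistical terms themselves, and we find the order of the change in the exponent.

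\section{Motivation}

Model~\eqref{oracle} arises when a multiplicative distortion is combined with sampling or measurement noise. Both examples below follow by taking expectations.

\begin{proposition}
\leavevmode
\begin{enumerate}
\item Let $g(x,\xi)$ be an unbiased estimate of $\nabla f(x)$ with variance at most $\sigma_0^2$. Let $A(x)$ be an unknown matrix with $\|A(x)-I\|\le\alpha$, such as a calibration error. Then $A(x)g(x,\xi)$ satisfies~\eqref{oracle} with $\delta=0$ and $\sigma=(1+\alpha)\sigma_0$.
\item Let a deterministic compressor or rounding rule satisfy $\|\mathcal Q(v)-v\|\le\alpha\|v\|+\delta$. If $\mathcal Q(\nabla f(x))$ is observed with centered additive noise of variance at most $\sigma^2$, then~\eqref{oracle} holds.
\end{enumerate}
\end{proposition}

\section{Related Work}

\subsection{Relative error without random noise}

\begin{itemize}
\item Polyak~\cite{Pol} proved linear convergence of gradient descent for $\mu>0$ and every $\alpha<1$.
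\item Acceleration was shown to survive for $\alpha=O(\kappa^{-1/2})$ in~\cite{Gan,Kor}. The method RE-AGM~\cite{Vas,VG} needs $O((\sqrt\kappa+\alpha\kappa)\ln(LR^2/\eps))$ calls for $\alpha\le1/3$. The term $\alpha\kappa$ was improved to $\alpha^2\kappa$ in~\cite{VTG,Tyu}.
\item A lower bound of order $\kappa^{\pi/(2(\pi-\arcsin\alpha))}$ for linear-span methods was proved in~\cite{VG2}. Remark~2.1 there explains that the reduction behind Theorem~10.1 in the first version of~\cite{VG} is invalid. We do not use that reduction.
\end{itemize}

These bounds concern the coefficient of $\ln(1/\eps)$ and say nothing about the coefficient of $\sigma^2$.

\subsection{Biased stochastic gradients}

\begin{itemize}
\item Model~\eqref{oracle} is essentially that of Ajalloeian and Stich~\cite{AS}. For $\delta=0$ and $\alpha$ bounded away from $1$, their analysis of SGD gives $\kappa+\kappa\sigma^2/(\mu\eps)$ calls, up to logarithms. After regularization, this corresponds to the rate $N^{-1/3}$ in the convex case. Related assumptions are compared in~\cite{Dem}.
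\item Biases of absolute size are treated in~\cite{DG,Hu}.
\end{itemize}

We know of no earlier lower bound in which a relative bias changes the order of the statistical term.

\subsection{Techniques}

Our method uses accelerated inexact proximal steps~\cite{Gul,LMH}. Its recursion is related to the recursive regularization used to find small gradients~\cite{AZ,Fos}. Its correction is a control variate in the spirit of multilevel Monte Carlo, which was applied to proximal maps in~\cite{Asi}. The lower bound uses the max-type functions of~\cite{NY}, smoothing as in~\cite{GN}, and the Bernoulli oracle of~\cite{Arj}. The new ingredients are a recursion in which the effect of the bias does not grow with the depth (Lemmas~\ref{step} and~\ref{whole}) and the hard function~\eqref{phi}.

\section{Contribution}

Below, $C$ and $\alpha_0$ are positive absolute constants, and $C$ may change between formulas.

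\begin{itemize}
\item For $\mu>0$, every $\alpha\in(0,1)$ and $\eps\le\mu R^2/16$, Theorem~\ref{lower} gives
\[
\cN(\eps)\ge\frac1{40}\,\kappa^{\frac1{100\ln(10/\alpha)}}\,\frac{\sigma^2}{\mu\eps}.
\]
\item For $\mu>0$, $0<\alpha\le\alpha_0$ and all sufficiently small $\eps$, Theorem~\ref{upper} gives
\[
\cN(\eps)\le C\,\kappa^{\frac C{\ln(1/\alpha)}}\,\frac{\sigma^2}{\mu\eps}.
\]
That theorem is non-asymptotic and also covers $\delta>0$.
\item For $\mu=0$, fixed $L,R,\sigma$ and fixed $0<\alpha\le\alpha_0/2$, the optimal dimension-free error after $N$ calls is
\[
N^{-\frac12+\Theta\left(\frac1{\ln(1/\alpha)}\right)}
\]
by Theorems~\ref{upperconvex} and~\ref{lowerconvex}. The rate $N^{-1/2}$ is impossible for every $\alpha\in(0,1)$.
\end{itemize}

The proofs are in the Appendix.

\section{Recursive method}

Let $C_0\ge16$ be the absolute integer constant of Lemma~\ref{step}. For an integer $P\ge1$ put
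\[
\tau=C_0^{-P},\qquad M=\left\lceil\frac6\tau\ln\frac1\tau\right\rceil,\qquad \beta_j=\left(1-\frac\tau2\right)^{M-j},\qquad a_j=\frac{\beta_j}{\beta_1+\dots+\beta_M}.
\]
Algorithm~\ref{alg} approximately minimizes $f+\frac\lambda2\|\cdot-z\|^2$. It returns a point $y$ and an estimate $u$ of the gradient of $f$ at the minimizer.

\begin{algorithm}[H]
\caption{$\Prox(\lambda,z,y_0,\nu,k)$}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Input:} weight $\lambda$, center $z$, starting point $y_0$, batch parameter $\nu>0$, depth $k$.
\If{$\lambda\ge L/\tau^3$} \Comment{terminal call}
\State Let $u$ be the mean of $\lceil\nu\rceil$ oracle answers at $y_0$. \Return $(z-u/\lambda,\ u)$.
\EndIf
\State $v_0=y_0$.
\For{$j=1,\dots,M$} \Comment{inner calls}
\State $x_j=(y_{j-1}+\tau v_{j-1})/(1+\tau)$.
\State $(y_j,u_j)=\Prox\big(\lambda/(2\tau^2),\ x_j+2\tau^2(z-x_j),\ y_{j-1},\ \nu\tau\sqrt{\beta_j},\ k+1\big)$.
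\State $v_j=(1-\tau)v_{j-1}+\tau(z-u_j/\lambda)$.
\EndFor
\State Draw $J$ independently, with $\Pr(J=j)=a_j$.
\If{$P$ divides $k+1$} \Comment{plain call}
\State \Return $\big(y_M,\ \sum_j a_ju_j\big)$.
\Else \Comment{corrected call}
\State Run the $J$-th inner call $1/\tau$ more times, independently and with the same input.
\State Let $\widehat u$ be the mean of the second outputs of these runs.
\State $(y_c,u_c)=\Prox\big(\lambda/\tau,\ y_J+\tau\widehat u/\lambda,\ y_J,\ \nu,\ k+1\big)$. \Comment{the check}
\State \Return $\big(y_M,\ \sum_j a_ju_j+(1-\tau)(u_c-\widehat u)\big)$.
\EndIf
\end{algorithmic}
\end{algorithm}

The inner calls use small batches. They therefore visit points with large gradients, where the bias is large, and averaging their outputs does not reduce it. The check spends a full batch on one random step, and $u_c-\widehat u$ is a low-variance correction for the whole average. Errors can grow by a constant factor at each corrected level. The plain levels cancel this growth.

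\begin{theorem}\label{upper}
Let $f$ satisfy~\eqref{class} with $\mu>0$, let the oracle satisfy~\eqref{oracle} with $0<\alpha\le\alpha_0$, and let $\eps\le LR^2/2$. Take the largest $P$ with $\tau\ge\alpha^{1/4}$. Let $x^i$ be the first output of $\Prox(\mu,x^{i-1},x^{i-1},\nu_i,0)$ for $i=1,\dots,K$, with $K$ and $\nu_i$ given in~\eqref{schedule}. Then
\[
\E f(x^K)-f^*\le\eps+\frac{72\,\delta^2}{\alpha\mu},
\]
and the number of oracle calls is at most
\[
\frac C\alpha\,\kappa^{\frac12+C\frac{\ln\ln(1/\alpha)}{\ln(1/\alpha)}}\ln\frac{LR^2}\eps
+C\,\kappa^{\frac C{\ln(1/\alpha)}}\,\frac{\sigma^2}{\mu\eps}.
\]
\end{theorem}

\begin{remark}
In~\eqref{oracle}, $\alpha$ is only an upper bound. If the actual relative error is very small, one may use any larger value up to $\alpha_0$, which controls the factors $1/\alpha$. For a fixed, sufficiently small $\alpha$ and large $\kappa$, the first term also improves on the bound $\sqrt\kappa+\alpha^2\kappa$ of~\cite{VTG,Tyu}, although our guarantee holds only in expectation.
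\end{remark}

\section{Regularization}

As observed in~\cite{VG}, adding $\frac\mu2\|x-x^0\|^2$ to a convex function turns a relative error into a composite one. This lets us apply Theorem~\ref{upper} without strong convexity.

\begin{theorem}\label{upperconvex}
Let $\mu=0$, $0<\alpha\le\alpha_0/2$ and $H=LR^2/\eps\ge2$. Then
\[
\cN(\eps)\le\frac C\alpha\,H^{\frac12+C\frac{\ln\ln(1/\alpha)}{\ln(1/\alpha)}}\ln H
+C\,H^{\frac C{\ln(1/\alpha)}}\,\frac{\sigma^2R^2}{\eps^2}.
\]
\end{theorem}

\section{Lower Bounds}

Put $\theta(\alpha)=1/(100\ln(10/\alpha))$.

\begin{theorem}\label{lower}
Let $0<\mu\le L$, $0<\alpha<1$ and $\eps\le\mu R^2/16$. Then
\[
\cN(\eps)\ge\frac1{40}\,\kappa^{\theta(\alpha)}\frac{\sigma^2}{\mu\eps}.
\]
\end{theorem}

The hard function is built in $m\asymp\ln\kappa/\ln(10/\alpha)$ levels. It decreases with slope $G$ along a hidden direction whose coordinates must be discovered in $T$ consecutive layers. If the part of the gradient in the next layer has norm at most $\gamma$, random noise can conceal it for about $\sigma^2/\gamma^2$ calls. The bias is used to conceal all later layers. This lets $\gamma^2$ shrink by the factor $5/16$ per level, while $TG^2$ shrinks only by $1/3$. The cost $T\sigma^2/\gamma^2$ therefore exceeds the classical cost $\sigma^2/G^2$ by $(16/15)^m$.

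Applying Theorem~\ref{lower} to the subclass with strong convexity parameter $16\eps/R^2$ gives the convex case.

\begin{theorem}\label{lowerconvex}
Let $\mu=0$, $0<\alpha<1$ and $\eps\le LR^2/16$. Then
\[
\cN(\eps)\ge\frac1{640}\left(\frac{LR^2}{16\eps}\right)^{\theta(\alpha)}\frac{\sigma^2R^2}{\eps^2}.
\]
\end{theorem}

Theorems~\ref{upper} and~\ref{lower} together show when the classical sample complexity survives.

\begin{corollary}
Let $\mu>0$, $0<\alpha\le\alpha_0$ and $\Psi=\limsup_{\eps\to0}\mu\eps\,\cN(\eps)/\sigma^2$. Then
\[
\tfrac1{40}\,\kappa^{\theta(\alpha)}\le\Psi\le C\kappa^{C/\ln(1/\alpha)}.
\]
In particular, $\Psi$ stays bounded along a family of such classes if and only if $\alpha\le\kappa^{-c}$ for some fixed $c>0$.
\end{corollary}

\begin{remark}
The exponents match only up to an absolute factor, and we have not optimized $C$ or $\alpha_0$. The lower bounds concern the whole class~\eqref{oracle}. They use a dimension that depends on the parameters and noise that is bounded in variance. They do not cover methods that also see function values. The upper bounds use the fact that $b$ is a fixed map, so they do not cover a bias that reacts to the history of the run.
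\end{remark}

\appendix

\section{Recursive method missing proofs}

We write $\Var u=\E\|u-\E u\|^2$, and $\lesssim$ hides absolute constants. The method performs finitely many linear operations, and the oracle has at most linear growth in mean square, so all expectations below are finite. The definitions give
\begin{equation}\label{weights}
\beta_0\le\tau^3,\qquad \tau\beta_j/2\le a_j\le\tau\beta_j,\qquad \sum_{j=1}^M\sqrt{\beta_j}\le4/\tau .
\end{equation}

The \emph{successor} of a plain call is its $J$-th inner call. The successor of a corrected call is chosen by an independent coin: it is the $J$-th inner call with probability $\tau$, and the check with probability $1-\tau$. Taking successors repeatedly defines a Markov chain on inputs, which ends at a terminal call. Let $Y$ be the starting point of that terminal call.

For a call with a given input and with output $(y,u)$, define
\begin{gather*}
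\bar b=\E b(Y),\qquad \ell(x)=\E\big[f(Y)+\langle\nabla f(Y),x-Y\rangle\big],\qquad \bar u=\nabla\ell+\bar b,\\
F=f+\langle\bar b,\cdot\rangle+\tfrac\lambda2\|\cdot-z\|^2,\qquad
Q=\ell+\langle\bar b,\cdot\rangle+\tfrac\lambda2\|\cdot-z\|^2,\\
\cE=\lambda\big(\E F(y)-\min Q\big)+\Var u,\qquad \cD=\lambda\big(F(y_0)-\min F\big).
\end{gather*}
The function $\ell$ is affine and $\ell\le f$, so $Q\le F$ and $\cE\ge0$. Thus $\cE$ measures the final error and $\cD$ the initial error, both for the objective tilted by the mean bias.

All these objects are functions of the input. A prime marks the same objects for the successor. Along the chain, $\bar b$, $\ell$ and $\bar u$ are martingales. Put
\[
\cB=\E\|\bar b'-\bar b\|^2,\qquad \cV=\E\|\bar u'-\bar u\|^2 .
\]

\begin{lemma}\label{basic}
Every call satisfies $\E u=\bar u$. A terminal call satisfies $\cE\le2\tau^3\cD+2\sigma^2/\nu$.
\end{lemma}

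\begin{proof}
The first claim is clear for terminal calls. Since $\E\sum_j a_ju_j=\E u_J=\E\widehat u$, a plain call has $\E u=\E u_J$, and a corrected call has $\E u=\tau\E u_J+(1-\tau)\E u_c$. By induction, $\E u=\E\bar u'=\bar u$ in both cases.

In a terminal call $Y=y_0$ and $\Var u\le\sigma^2/\nu$. The minimizer of $Q$ is $z-\bar u/\lambda$, so $\lambda\E(Q(y)-\min Q)=\frac12\Var u$. Next, $\lambda(y_0-y)=\nabla F(y_0)+u-\bar u$, and $\|\nabla F(y_0)\|^2\le2(L+\lambda)\cD/\lambda\le4\cD$. By~\eqref{class},
\[
\lambda\E\big(F(y)-Q(y)\big)\le\frac{\lambda L}2\E\|y-y_0\|^2\le\frac{\tau^3}2(4\cD+\Var u).
\]
Adding these estimates proves the second claim.
\end{proof}

The proof of the next lemma uses only that $1/\tau\ge16$ is an integer, so the definition $\tau=C_0^{-P}$ is not circular.

\begin{lemma}\label{step}
There is an absolute integer $C_0\ge16$ such that every non-terminal call satisfies
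\[
\cE+\tau^2\big(\cV+\E\cD'\big)\le C_0\big(\gamma\,\E\cE'+\tau^{-3}\cB+\tau^3\cD\big),
\]
where $\gamma=\tau$ for a plain call and $\gamma=1$ for a corrected call.
\end{lemma}

\begin{proof}
Dividing $f$, $L$ and the oracle by $\lambda$, we may assume $\lambda=1$. Replacing $f$ by $f+\langle\bar b,\cdot\rangle$ and $b$ by $b-\bar b$ changes neither the oracle nor the quantities in the statement, so we may assume $\bar b=0$. After a translation and the addition of a constant, $\min F=F(0)=0$. Then $F(x)\ge\frac12\|x\|^2$.

Since $\min Q=\ell(0)-f(0)-\frac12\|\bar u-z\|^2$, we have
\begin{equation}\label{three}
\cE\le\E F(y_M)+\big(f(0)-\ell(0)\big)+\E\|u-z\|^2,\qquad \cV\le\E\|\bar u'-z\|^2 .
\end{equation}
The subscript $j$ refers to the $j$-th inner call, and the subscript $c$ to the check.

\smallskip
\emph{Step 1: one iteration.} Let $\E_j$ and $\Var_j$ be conditional on the history before the $j$-th inner call. Put
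\begin{gather*}
q_j=\ell_j+\langle\bar b_j,\cdot\rangle+\tfrac12\|\cdot-z\|^2,\qquad g_j=\nabla q_j(x_j)=\bar u_j+x_j-z,\\
\rho_j=f(0)-\ell_j(0)=-q_j(0)\ge0,\qquad E_j=F(y_j)+\tfrac12\|v_j\|^2 .
\end{gather*}
Up to a common additive constant, $F_j$ and $Q_j$ are obtained from $F+\langle\bar b_j,\cdot\rangle$ and $q_j$ by adding $\frac12\big(\frac1{2\tau^2}-1\big)\|\cdot-x_j\|^2$. With this normalization $\min Q_j=q_j(x_j)-\tau^2\|g_j\|^2$. The definition of $\cE_j$ gives
\begin{equation}\label{primal}
\E_j\big[F(y_j)+\langle\bar b_j,y_j\rangle\big]+2\tau^2\Var_ju_j\le q_j(x_j)-\tau^2\|g_j\|^2+2\tau^2\cE_j .
\end{equation}
We also have
\begin{gather*}
\E_jv_j=(1-\tau)v_{j-1}+\tau x_j-\tau g_j,\qquad \tau(x_j-v_{j-1})=y_{j-1}-x_j,\\
\rho_j=\langle g_j,x_j\rangle-q_j(x_j)-\tfrac12\|x_j\|^2 .
\end{gather*}
Expanding the square and using convexity of $\|\cdot\|^2$, we get
\[
\tfrac12\|\E_jv_j\|^2+\tau\rho_j\le\tfrac{1-\tau}2\|v_{j-1}\|^2-\tau q_j(x_j)+(1-\tau)\langle g_j,y_{j-1}-x_j\rangle+\tfrac{\tau^2}2\|g_j\|^2 .
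\]
Convexity of $q_j$ and $q_j\le F+\langle\bar b_j,\cdot\rangle$ give
\[
\langle g_j,y_{j-1}-x_j\rangle\le F(y_{j-1})+\langle\bar b_j,y_{j-1}\rangle-q_j(x_j).
\]
Add~\eqref{primal} and use $\Var_jv_j=\tau^2\Var_ju_j$. This yields
\[
\E_jE_j+\tau\rho_j+\tfrac{\tau^2}2\|g_j\|^2\le(1-\tau)E_{j-1}+2\tau^2\cE_j+\|\bar b_j\|\big(\|y_{j-1}\|+\E_j\|y_j\|\big).
\]
Since $\|\bar b_j\|\,\|y_i\|\le\frac\tau8E_i+\frac4\tau\|\bar b_j\|^2$, it follows that
\begin{equation}\label{lyap}
\big(1-\tfrac\tau8\big)\E_jE_j+\tau\rho_j+\tfrac{\tau^2}2\|g_j\|^2\le\big(1-\tfrac{7\tau}8\big)E_{j-1}+2\tau^2\cE_j+\tfrac8\tau\|\bar b_j\|^2 .
\end{equation}

\smallskip
\emph{Step 2: the loop.} Put
\[
S=\tau^3\cD+\tau\E\cE_J+\tau^{-2}\E\|\bar b_J\|^2 .
\]
Take expectations in~\eqref{lyap}, multiply by $\beta_j$ and sum. We have $(1-\frac\tau2)(1-\frac\tau8)-(1-\frac{7\tau}8)\ge\frac\tau4$ and $E_0\le2\cD$. Hence~\eqref{weights} gives
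\begin{equation}\label{loop}
\E\big[E_M+E_J+E_{J-1}+\rho_J+\tau\|g_J\|^2\big]\lesssim S .
\end{equation}
Summation by parts gives
\[
\sum_{j=1}^Ma_j(z-u_j)=\frac{a_M}\tau v_M+\frac12\sum_{j=2}^Ma_jv_{j-1}-\frac{(1-\tau)a_1}\tau v_0 .
\]
Moreover, $\bar u_j-z=g_j-x_j$ and $\|x_j\|^2\le2E_{j-1}$. Finally, $\min F_j\ge-\frac12\|\bar b_j\|^2$ and $\|y_{j-1}-x_j\|\le\tau\|y_{j-1}-v_{j-1}\|$, so $\tau^2\cD_j\lesssim E_{j-1}+\|\bar b_j\|^2$. These three facts and~\eqref{loop} imply
\begin{equation}\label{loop2}
\E\Big\|\sum_ja_ju_j-z\Big\|^2+\tau\E\|\bar u_J-z\|^2+\tau^2\E\cD_J\lesssim S .
\end{equation}

For a plain call, $f(0)-\ell(0)=\E\rho_J$ and $S=\tau^3\cD+\tau\E\cE'+\tau^{-2}\cB$. The claim follows from~\eqref{three}, \eqref{loop} and~\eqref{loop2}.

\smallskip
\emph{Step 3: the check.} For a corrected call, put
\[
e=f(y_J)-\ell_J(y_J)\ge0,\qquad e_c=f(y_J)-\ell_c(y_J)\ge0,\qquad \omega=\bar u_J-\widehat u+\bar b_c-\bar b_J,
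\]
and $S_c=S+\E\cE_c+\E\|\bar b_c\|^2$. Since $e=F_J(y_J)-Q_J(y_J)$, we have $\E e\le2\tau^2\E\cE_J$. The repeated runs are conditionally independent with mean $\bar u_J$, so $\E\|\widehat u-\bar u_J\|^2\le\tau\E\cE_J$. Therefore $\E[e/\tau+\|\omega\|^2]\lesssim S_c$.

Up to a common additive constant,
\[
F_c(x)=f(x)+\langle\bar b_c-\widehat u,x-y_J\rangle+\tfrac1{2\tau}\|x-y_J\|^2,
\]
and $Q_c$ is the same expression with $\ell_c$ in place of $f$. Using $f\ge\ell_J$, we obtain
\[
\min F_c\ge\ell_J(y_J)-\tfrac\tau2\|\omega\|^2,\qquad \min Q_c=\ell_c(y_J)-\tfrac\tau2\|\bar u_c-\widehat u\|^2 .
\]
Let $\Var_c$ be conditional on the history before the check. The definitions of $\cD_c$ and $\cE_c$ now give
\[
\cD_c\le\frac e\tau+\frac12\|\omega\|^2,\qquad
\frac{e_c}\tau+\frac12\|\bar u_c-\widehat u\|^2+\Var_cu_c\le\cE_c+\frac e\tau+\frac12\|\omega\|^2 .
\]
Hence
\begin{equation}\label{check}
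\E\big[\cD_c+e_c+\|\bar u_c-\widehat u\|^2+\|u_c-\widehat u\|^2\big]\lesssim S_c .
\end{equation}
Since $\nabla\ell_c-\nabla\ell_J=\bar u_c-\widehat u-\omega$, we have the identity
\[
f(0)-\ell_c(0)=\rho_J+e_c-e+\langle\bar u_c-\widehat u-\omega,\,y_J\rangle .
\]
Its expectation is $\lesssim S_c$ by~\eqref{loop}, \eqref{check} and $\|y_J\|^2\le2E_J$. As $\ell=\tau\E\ell_J+(1-\tau)\E\ell_c$, we get $f(0)-\ell(0)\lesssim S_c$. From~\eqref{loop2} and~\eqref{check},
\[
\E\|u-z\|^2+\tau\E\|\bar u'-z\|^2+\tau^2\E\cD'\lesssim S_c .
\]
By~\eqref{three}, the left side of the claim is $\lesssim S_c$. Finally, the successor is chosen with probabilities $\tau$ and $1-\tau$, so $S_c\lesssim\tau^3\cD+\E\cE'+\tau^{-3}\cB$.
\end{proof}

Each level multiplies $\lambda$ by at least $1/\tau$. If the recursion starts from $\lambda=\mu$ at depth $0$, its depth is therefore at most
\[
m=3+\left\lceil\ln\kappa/\ln(1/\tau)\right\rceil .
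\]

\begin{lemma}\label{whole}
A call with $\lambda=\mu$ and $k=0$ satisfies
\[
\cE+\tau^2\Var\big(\nabla f(Y)+b(Y)\big)\le\tau^{-4}\Var b(Y)+\tau^2\cD+C_0(5C_0^2)^m\frac{\sigma^2}\nu .
\]
It makes at most $(\kappa/\tau^5)^p+6^m\nu$ oracle calls, where $p=\ln(4M)/\ln\frac1{2\tau^2}$.
\end{lemma}

\begin{proof}
Let $\cE^k,\cD^k,\cB^k,\cV^k$ be the expectations of $\cE,\cD,\cB,\cV$ at the $k$-th call of the successor chain. Here $\cB=\cV=0$ at the terminal call, and all four quantities are zero after it. Let $\nu_*$ be the batch parameter of the terminal call. Let $s^k$ be the expectation of $\sigma^2/\nu_*$ times the indicator that this call has depth $k$. Lemmas~\ref{basic} and~\ref{step} give
\[
\cE^k+\tau^2(\cV^k+\cD^{k+1})\le C_0\big(\gamma_k\cE^{k+1}+\tau^{-3}\cB^k+\tau^3\cD^k+s^k\big),
\]
where $\gamma_k=\tau$ if $P$ divides $k+1$, and $\gamma_k=1$ otherwise.

Multiply by $w_k=C_0^{\,k\bmod P}$ and sum over $0\le k\le m$. We have $w_k\ge1$, $C_0w_k\gamma_k=w_{k+1}$ and $C_0w_k\le\min\{1/\tau,C_0^{m+1}\}$. For $k\ge1$, the terms $\cE^k$ cancel, and the terms $\cD^k$ on the right are absorbed by those on the left. Thus
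\[
\cE+\tau^2\sum_k\cV^k\le\tau^{-4}\sum_k\cB^k+\tau^2\cD+C_0^{m+1}\sigma^2\,\E\frac1{\nu_*} .
\]
Martingale increments are orthogonal, so $\sum_k\cV^k=\Var(\nabla f(Y)+b(Y))$ and $\sum_k\cB^k=\Var b(Y)$.

By~\eqref{weights}, passing to the successor multiplies the expected reciprocal of the batch parameter by at most $4/\tau$ in a plain call, and by at most $5$ in a corrected call. At most $m/P$ levels are plain. Hence $\E(1/\nu_*)\le5^m\tau^{-m/P}/\nu=(5C_0)^m/\nu$, which proves the inequality.

The batch parameters of the direct subcalls of a call sum to at most $4+1+1=6$ times its own. So the batch parameters of all terminal calls sum to at most $6^m\nu$, and rounding adds at most one oracle call for each of them.

It remains to count terminal calls. Every call has $r:=L/(\tau^3\lambda)\ge2\tau^2$. We claim that it contains at most $(r/(2\tau^2))^p$ terminal calls. This is clear for a terminal call. The induction step follows from $(M+1/\tau)(2\tau^2)^p+\tau^p\le\frac12+\frac14$, where we used $p\ge\frac12$. At the root, $r=\kappa/\tau^3$.
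\end{proof}

\begin{proof}[Proof of Theorem~\ref{upper}]
Take $\alpha_0\le C_0^{-8}$. Then $P\ge1$ and $\ln(1/\tau)\ge\frac18\ln(1/\alpha)$. Consider one call $\Prox(\mu,x,x,\nu,0)$ and put
\[
\Delta=f(x)-f^*,\qquad \Gamma=8\tau^{-4}\delta^2+C_0(5C_0^2)^m\sigma^2/\nu .
\]
Since $\alpha\le\frac12$, condition~\eqref{oracle} implies $\|b\|^2\le8\alpha^2\|\nabla f+b\|^2+8\delta^2$ at every point. Averaging over $Y$ and using $\alpha\le\tau^4$, we get
\[
\tau^{-4}\big(\Var b(Y)+\|\bar b\|^2\big)\le\tau^2\big(\Var(\nabla f(Y)+b(Y))+\|\bar u\|^2\big)+8\tau^{-4}\delta^2 .
\]
Add this to Lemma~\ref{whole}. Both variances cancel, and
\[
\cE+\tau^{-4}\|\bar b\|^2\le\tau^2(\cD+\|\bar u\|^2)+\Gamma .
\]
Also $\|\bar u\|^2=2\mu(Q(x)-\min Q)\le2\mu(F(x)-\min Q)\le2\cD+2\cE$. Therefore
\begin{equation}\label{top}
(1-2\tau^2)\cE+\tau^{-4}\|\bar b\|^2\le3\tau^2\cD+\Gamma .
\end{equation}

Shift $F$ by a constant so that $F(s)=f(s)-f^*+\langle\bar b,s-x^*\rangle+\frac\mu2\|s-x\|^2$. Strong convexity gives
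\[
|\langle\bar b,s-x^*\rangle|\le0.1\,(f(s)-f^*)+5\|\bar b\|^2/\mu .
\]
Hence $\cD\le1.1\mu\Delta+10\|\bar b\|^2$. With $\tau\le1/16$, inequality~\eqref{top} yields $\cE+10\|\bar b\|^2\le0.03\mu\Delta+2\Gamma$.

At $s=(x+x^*)/2$, strong convexity gives $f(s)-f^*+\frac\mu2\|s-x\|^2\le\Delta/2$. So $\min F\le0.55\Delta+5\|\bar b\|^2/\mu$. Since $\E F(y)\le\min F+\cE/\mu$,
\[
0.9\,\big(\E f(y)-f^*\big)\le0.55\Delta+(\cE+10\|\bar b\|^2)/\mu .
\]
We conclude that
\begin{equation}\label{contract}
\E f(y)-f^*\le\tfrac23\Delta+3\Gamma/\mu .
\end{equation}

Now choose
\begin{equation}\label{schedule}
K=\left\lceil\log_{3/2}\frac{LR^2}\eps\right\rceil,\qquad
\nu_i=36\,C_0(5C_0^2)^m\left(\frac45\right)^{K-i}\frac{\sigma^2}{\mu\eps},
\end{equation}
and iterate~\eqref{contract}. The initial error contributes at most $(2/3)^KLR^2/2\le\eps/2$. The variance contributes at most $\frac\eps{12}\sum_{i\ge0}(5/6)^i=\eps/2$. The absolute bias contributes at most $72\tau^{-4}\delta^2/\mu\le72\delta^2/(\alpha\mu)$.

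By Lemma~\ref{whole}, the number of oracle calls is at most
\[
K(\kappa/\tau^5)^p+180\,C_0(30C_0^2)^m\frac{\sigma^2}{\mu\eps}.
\]
Here $m\le4+8\ln\kappa/\ln(1/\alpha)$ and $p\le\frac12+C\ln\ln(1/\alpha)/\ln(1/\alpha)$. If $\alpha_0$ is small enough, then $p\le4/5$, and so $\tau^{-5p}\le1/\alpha$. This is the stated bound.
\end{proof}

\section{Regularization missing proofs}

\begin{proof}[Proof of Theorem~\ref{upperconvex}]
Put $\lambda=\eps/(2R^2)$ and $f_\lambda=f+\frac\lambda2\|\cdot-x^0\|^2$, and add $\lambda(x-x^0)$ to each oracle answer. The minimizer $x_\lambda$ of $f_\lambda$ satisfies $\|x_\lambda-x^0\|\le R$. As in~\cite[Lemma~D.2]{VG},
\[
\|\nabla f(x)\|\le\|\nabla f_\lambda(x)\|+\lambda\|x-x_\lambda\|+\lambda R\le2\|\nabla f_\lambda(x)\|+\lambda R .
\]
So the new oracle satisfies~\eqref{oracle} for $f_\lambda$ with relative level $2\alpha$ and absolute level $\alpha\lambda R$. The condition number of $f_\lambda$ is $1+2H$.

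Theorem~\ref{upper} with accuracy $\eps/2$ gives, within the stated number of calls, a point $\widehat x$ with
\[
\E f_\lambda(\widehat x)-\min f_\lambda\le\eps/2+18\alpha\eps\le3\eps/4 .
\]
Since $f\le f_\lambda$ and $\min f_\lambda\le f^*+\eps/4$, we get $\E f(\widehat x)-f^*\le\eps$.
\end{proof}

\section{Lower bounds missing proofs}

The notation of this section is independent of Appendix~A. Put
\[
W=\lceil36/\alpha^2\rceil,\qquad G_j=(3W)^{-j/2},\qquad r_j=(6W^2)^j .
\]
We define functions $\phi_j$ on $\R^{d_j}$, where $d_0=1$ and $d_j=2Wd_{j-1}+1$. Let $\phi_0(y)=y$. For $j\ge1$, write $y=(y_1,\dots,y_W,y_1',\dots,y_W',z)$ with $y_i,y_i'\in\R^{d_{j-1}}$ and $z\in\R$. Put
\[
A_i=\phi_{j-1}(y_i)-10Wr_{j-1}\,i,\qquad B_i=\phi_{j-1}(y_i')+3r_{j-1}(W+1-i),\qquad Z=\frac{G_{j-1}}{\sqrt W}\,z,
\]
\begin{equation}\label{phi}
\phi_j(y)=\max\left\{\max_i\frac{A_i+Z}2,\ \ \max_{i\ne k,\ l}\left(\frac{A_i+A_k}4+\frac{B_l}2\right)\right\}.
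\end{equation}
We call the two kinds of terms in~\eqref{phi} pieces of type I and of type II.

By induction, $\phi_j$ is convex, $1$-Lipschitz and nondecreasing in each coordinate. Define $h_0=1$ and $h_j=(h_{j-1},\dots,h_{j-1},\sqrt W/G_{j-1})$. Again by induction,
\begin{equation}\label{shift}
\|h_j\|=1/G_j,\qquad \phi_j(y+sh_j)=\phi_j(y)+s\quad(s\in\R).
\end{equation}
In particular, every subgradient $g$ of $\phi_j$ has $\langle g,h_j\rangle=1$, so $\|g\|\ge G_j$.

Each coordinate is either \emph{main} or \emph{auxiliary}, and has a \emph{layer} in $\{1,\dots,W^j\}$:
\begin{itemize}
\item The coordinate of $\phi_0$ is main and has layer $1$.
\item Coordinates in the blocks $y_i$ and $y_i'$ keep their kind, and their layers increase by $(i-1)W^{j-1}$.
\item The coordinate $z$ is auxiliary and has layer $W^j$.
\end{itemize}
A point is \emph{$t$-admissible} if all its coordinates are at most $1$ and those in layers above $t$ are at least $-1$.

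\begin{lemma}\label{chain}
Let $0\le t<W^j$, let $y$ be $t$-admissible, and let $g\in\partial\phi_j(y)$. Then $|\phi_j(y)|\le r_j$ and $g=g^{\rm old}+g^{\rm new}+g^{\rm hid}$. Here $g^{\rm old}$ is supported on layers at most $t$, $g^{\rm new}$ on the main coordinates of layer $t+1$, and $g^{\rm hid}$ on the auxiliary coordinates of layers above $t$. Moreover,
\[
\|g^{\rm new}\|^2\le\left(\frac5{16}\right)^j,\qquad \|g^{\rm hid}\|^2\le\frac4W\big(\|g\|^2-G_j^2\big).
\]
\end{lemma}

\begin{proof}
The case $j=0$ is clear. Let $j\ge1$ and $r=r_{j-1}$. Write $t=(i_0-1)W^{j-1}+t'$ with $0\le t'<W^{j-1}$. The two blocks with index $i_0$ are $t'$-admissible, so $\phi_{j-1}\ge-r$ on them. On every block, $\phi_{j-1}\le\phi_{j-1}(1,\dots,1)\le r$. Also $|Z|\le r$. Hence
\[
-6W^2r\le\tfrac12(A_{i_0}+Z)\le\phi_j(y)\le2Wr,
\]
which gives $|\phi_j(y)|\le r_j$.

\smallskip
\emph{Active pieces.} Let $A^{(1)}\ge A^{(2)}$ be the two largest of the numbers $A_i$, and let $B=\max_lB_l$. The bounds above give
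\begin{equation}\label{order}
r\le B-Z\le4Wr,\qquad\text{and for } i>i_0:\quad B_i<B_{i_0},\quad A_i<A_{i_0}-8Wr .
\end{equation}
The largest piece of type I minus the largest piece of type II equals $\frac14(A^{(1)}-A^{(2)})-\frac12(B-Z)$. This has two consequences.
\begin{itemize}
\item If a piece of type II is active, then $A^{(2)}\ge A^{(1)}-8Wr$. By~\eqref{order}, no active piece of either type involves a block with index above $i_0$.
\item If a piece of type I is active, then $A^{(1)}>A^{(2)}$. The block attaining $A^{(1)}$ is then unique and occurs in every active piece.
\end{itemize}

The vector $g$ is a convex combination of subgradients of active pieces. Let $\vartheta$ be the total weight of type I. On the blocks $y_i$ and $y_i'$, the vector $g$ equals $w_ig_i$ and $w_i'g_i'$, where $g_i,g_i'$ are subgradients of $\phi_{j-1}$ and
\[
0\le w_i\le\frac{1+\vartheta}4,\qquad 0\le w_i'\le\frac{1-\vartheta}2,\qquad w_i=w_i'=0\quad(i>i_0).
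\]
Its $z$-coordinate is $\vartheta G_{j-1}/(2\sqrt W)$.

\smallskip
\emph{The new part.} Blocks with index below $i_0$ lie in layers at most $t$. The induction hypothesis for the two blocks with index $i_0$ gives the stated decomposition of $g$. It also gives the bound on $g^{\rm new}$, because
\[
\frac{(1+\vartheta)^2}{16}+\frac{(1-\vartheta)^2}4\le\frac5{16}\qquad(0\le\vartheta\le1).
\]

\smallskip
\emph{The hidden part.} The inductive bound on the hidden part also holds for blocks with index below $i_0$, since its left side is zero there and its right side is nonnegative. Put $\Sigma=\sum_i\big(w_i^2+(w_i')^2\big)$. Summing over the blocks and adding the $z$-coordinate gives
\[
\|g^{\rm hid}\|^2\le\frac4W\left(\|g\|^2-G_{j-1}^2\Big(\Sigma-\frac{\vartheta^2}{16}\Big)\right).
\]
It remains to show that $\Sigma-\vartheta^2/16\ge1/(3W)$. If $\vartheta=0$, the $2W$ weights sum to $1$, so $\Sigma\ge1/(2W)$. If $\vartheta>0$, the block attaining $A^{(1)}$ has weight exactly $(1+\vartheta)/4$, so $\Sigma-\vartheta^2/16\ge1/16$.
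\end{proof}

Fix $m\ge0$ and write $G=G_m$, $r=r_m$, $d=d_m$ and $T=W^m$. Define
\[
\phi=\max\{\phi_m,-15r\},\qquad \Phi(y)=\min_{s}\left\{\phi(s)+\tfrac12\|y-s\|^2\right\}.
\]
By the standard properties of the Moreau envelope, $\Phi$ is convex and $1$-smooth, $\phi-\frac12\le\Phi\le\phi$, and $\nabla\Phi(y)\in\partial\phi(y-\nabla\Phi(y))$. In particular, $\nabla\Phi$ has nonnegative entries and norm at most $1$.

Split $\R^{dD}$ into $d$ groups of $D$ coordinates, where $D$ is chosen later. Pick one \emph{position} in each group, and let $U:\R^{dD}\to\R^d$ read off the entries at these positions. With $x_+$ denoting the coordinatewise positive part, put $x^0=0$ and
\begin{equation}\label{hard}
\mu=\frac{G^2}{16r},\qquad q(x)=\frac1\alpha\|x_+\|^2+\frac\mu2\|x\|^2,\qquad f(x)=\Phi(Ux)+q(x).
\end{equation}
The function $f$ is $\mu$-strongly convex and $(4/\alpha)$-smooth. By~\eqref{shift}, its value at $-16r\,U^\top h_m$ is at most $-15r+8r$. Also $f\ge-15r$ and $f(0)\le r$. Thus
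\begin{equation}\label{values}
f^*\le-7r,\qquad \mu\|x^*\|^2\le32r .
\end{equation}

Let $\eta=G/\sqrt{Wd}$. Let $t(x)$ be the highest layer in which $Ux$ has an entry of absolute value above $\eta$, with $t(x)=0$ if there is none. Let $\chi$ be a Bernoulli variable with mean $p=\min\{1,(5/16)^m/\sigma^2\}$. The oracle applies the first of the following rules that fits.
\begin{enumerate}
\item If $\|\nabla q(x)\|\ge2/\alpha$, it returns $\nabla q(x)$.
\item If $t(x)=T$, it returns $\nabla f(x)$.
\item Otherwise, it forms $\widehat y$ from $Ux$ by setting the layers above $t=t(x)$ to zero. It puts $g=\nabla\Phi(\widehat y)$ and returns
\[
\nabla q(x)+U^\top\Big(g^{\rm old}+\frac\chi p\,g^{\rm new}\Big).
\]
\end{enumerate}
Since $\nabla q(x)=\frac2\alpha x_++\mu x$, rules 2 and 3 apply only if $\|x_+\|<1$ and $\|x\|<\rho:=2/(\alpha\mu)$.

\begin{lemma}\label{valid}
This oracle satisfies~\eqref{oracle} with $\delta=0$.
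\end{lemma}

\begin{proof}
Under rule 1 the error is at most $1\le\alpha(2/\alpha-1)\le\alpha\|\nabla f(x)\|$. Rule 2 is exact.

Under rule 3, both $\widehat y$ and $\widehat y-g$ are $t$-admissible. So $\phi=\phi_m$ near $\widehat y-g$, and Lemma~\ref{chain} applies to $g$. The variance of the answer is $\|g^{\rm new}\|^2(1-p)/p\le\sigma^2$. Since $\|Ux-\widehat y\|\le G/\sqrt W$ and $\|g\|\ge G$,
\[
\|b(x)\|\le\|g^{\rm hid}\|+\|\nabla\Phi(Ux)-g\|\le\frac3{\sqrt W}\|g\|\le\frac\alpha2\|g\| .
\]
It remains to show that $\|\nabla f(x)\|\ge\|g\|/2$. Convexity gives $\langle g,\widehat y\rangle\ge\Phi(\widehat y)-\Phi(0)\ge-2r-\frac12$, so $\langle g,Ux\rangle\ge-3r$. Also $\langle x_+,U^\top g\rangle\ge0$. Therefore
\[
\langle\nabla f(x),U^\top g\rangle\ge\Big(1-\frac1{\sqrt W}\Big)\|g\|^2-3\mu r\ge\Big(\frac56-\frac3{16}\Big)\|g\|^2\ge\frac12\|g\|^2 .
\]
The Cauchy--Schwarz inequality completes the proof.
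\end{proof}

\begin{lemma}\label{slow}
Let $N\le T/(4p)$ and $D\ge4(N+1)\rho^2/\eta^2$. Choose the positions independently and uniformly. Then the output $\widehat x$ of any method with $N$ calls satisfies $f(\widehat x)-f^*\ge5r$ with probability at least $1/2$.
\end{lemma}

\begin{proof}
Let $\chi_1,\dots,\chi_N$ be the coins of the oracle, and let $s_k=\chi_1+\dots+\chi_k$ with $s_0=0$. By Markov's inequality, $\Pr(s_N\ge T)\le1/4$. Fix coins with $s_N<T$, and fix the internal randomness of the method.

Consider an idealized run in which the $k$-th query is answered as if the entries of $Ux$ in layers above $s_{k-1}$ were zero. Rule 2 never applies in this run, and the first $k$ answers depend only on the positions in layers at most $s_k$. Let $x^1,\dots,x^N$ be its queries and $x^{N+1}$ its output. Then $x^k$ is independent of the positions in layers above $s_{k-1}$.

Say that $x^k$ \emph{hits} if $\|x^k\|<\rho$ and its entry at one of those positions exceeds $\eta$ in absolute value. A vector of norm below $\rho$ has at most $\rho^2/\eta^2$ entries of that size. So $x^k$ hits with probability at most $\rho^2/(\eta^2D)$, and with probability at least $3/4$ none of the $N+1$ points hits.

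On that event, each $x^k$ has either $\|x^k\|\ge\rho$, where rule 1 applies, or $t(x^k)\le s_{k-1}$. In both cases the real and idealized answers agree. By induction the two runs coincide. Hence, with probability at least $1/2$ overall, the real output has $\|\widehat x\|\ge\rho$ or $t(\widehat x)<T$.

If $\|\widehat x\|\ge\rho$, then $f(\widehat x)\ge\Phi(0)-\|\widehat x\|+\frac\mu2\|\widehat x\|^2\ge\Phi(0)\ge-2r$. If $t(\widehat x)<T$, the coordinatewise minimum of $U\widehat x$ and $1$ is $t(\widehat x)$-admissible. Monotonicity and Lemma~\ref{chain} then give $f(\widehat x)\ge-r-\frac12\ge-2r$. Now use~\eqref{values}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{lower}]
Replace $f(x)$ by $af(x/s)$, and rescale the oracle and the accuracy accordingly. This preserves $\alpha$, $\kappa$, $\sigma^2/(\mu\eps)$ and $\mu R^2/\eps$, and it can give $\mu$ and $\eps$ any positive values.

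Suppose first that $\kappa\ge64/\alpha$. Let $m\ge0$ be the largest integer with $\frac{64}\alpha(18W^3)^m\le\kappa$. Rescale so that $\mu$ is as in~\eqref{hard} and $\eps=2r$. Then $L=\kappa\mu\ge4/\alpha$, and~\eqref{values} gives $\|x^*\|^2\le16\eps/\mu\le R^2$. By Lemma~\ref{valid}, the function and its oracle belong to the class for every choice of positions.

By Lemma~\ref{slow}, a method with at most $T/(4p)$ calls has expected error at least $5r/2>\eps$ for some choice of positions. Since $\mu\eps=G^2/8$,
\[
\cN(\eps)>\frac T{4p}\ge\frac{\sigma^2}4\left(\frac{16W}5\right)^m=\frac1{32}\left(\frac{16}{15}\right)^m\frac{\sigma^2}{\mu\eps}.
\]
We have $18W^3\le(10/\alpha)^6$ and $64/\alpha\le(10/\alpha)^2$, so $m\ge\frac{\ln\kappa}{6\ln(10/\alpha)}-2$. The claim follows because $\frac16\ln\frac{16}{15}>\frac1{100}$ and $\frac1{32}\big(\frac{15}{16}\big)^2>\frac1{40}$.

If $\kappa<64/\alpha$, then $\kappa^{\theta(\alpha)}\le2$, and the classical example suffices. Take $f(x)=\frac\mu2x^2\pm\sqrt{5\mu\eps}\,x$ on the line, with the unbiased oracle $\mu x\pm\sqrt{5\mu\eps}\,\chi/p$ and $p=\min\{1,5\mu\eps/\sigma^2\}$. After at most $1/(2p)$ calls, all coins are zero with probability at least $1/2$. On that event the error, averaged over the sign, is at least $5\eps/2$. Hence $\cN(\eps)>\sigma^2/(10\mu\eps)$, which implies the claim.
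\end{proof}

\end{document}
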